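# Proximal Point Methods with Bregman Distances on Hadamard Manifolds: a Counterexample, and a Short Convergence Proof in the Flat Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira stated that the proximal point method with Bregman distances converges on every noncompact Hadamard manifold, for convex and for certain quasiconvex problems that have a solution. We show that this statement is false, so it has no proof at full strength. On the product of the hyperbolic plane and a line we construct a smooth Bregman function and a Lipschitz convex objective which satisfy all the hypotheses, and whose iterates tend to infinity. We also give a short proof of a restricted statement. Suppose that a minimizer exists, and that the objective is either convex, with bounded regularization parameters, or continuous and quasiconvex, with parameters tending to zero. Then every cluster point is optimal. The whole sequence converges if the manifold is flat, or if the squared Riemannian distance replaces the Bregman distance.

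**Keywords:** Proximal point method, Hadamard manifolds, Bregman distances, Fejér monotonicity, counterexample.

## 1 Introduction

Let $M$ be a Hadamard manifold, and suppose that the problem

$$\min_{x\in M} f(x)$$

has a nonempty solution set $X^*$. Starting from $x^0\in M$, the proximal point algorithm with Bregman distance (PBD algorithm) chooses

$$x^k\in\arg\min_{x\in M}\{f(x)+\lambda_kD_h(x,x^{k-1})\},\qquad \lambda_k>0. \tag{1.1}$$

Here $h$ is a Bregman function with zone $M$, and

$$D_h(x,y)=h(x)-h(y)-\langle \operatorname{grad}h(y),\exp_y^{-1}x\rangle .$$

Two settings are of interest:

- **(Q)** $f$ is continuous and quasiconvex, and $\lambda_k\to0$;
- **(C)** $f$ is convex, and $\{\lambda_k\}$ is bounded.

The main result of Papa Quiroz and Oliveira [7, Theorems 6.4 and 6.6] asserts that $\{x^k\}$ converges to a point of $X^*$ in both settings. In setting (Q) they also impose their Assumption B, that every function $f+\lambda D_h(\cdot,y)$ with $\lambda>0$ is strongly quasiconvex. Throughout, we refer to the February 2006 version of [7].

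Their argument depends on [7, Proposition 3.1], according to which the functions $x\mapsto\langle p,\exp_y^{-1}x\rangle$ are affine. Kristály, Li, López-Acedo and Nicolae [6] proved that this property forces $M$ to be flat. The error was also identified by Cruz Neto, Melo, Sousa and Silva [4] and by Wang, Li and Yao [11]. These objections concern the proof, and do not rule out a different argument for the theorem. Sharma and Reich [10] recently proved convergence, under an additional convexity assumption, for a scheme whose subproblem contains the three-point expression of $D_h$. On a curved manifold that scheme differs from (1.1).

We show that no other argument can succeed. Theorem 5.1 gives an instance that satisfies (Q), (C) and Assumption B simultaneously, and whose sequence has no cluster point. Every $D_h(\cdot,y)$ is strictly convex in this instance, so assuming convexity of the Bregman distance would not repair the theorem. We know of no earlier counterexample to the convergence statement. Bolte and Pauwels [1] found a nonconvergent Bregman method in a different setting, namely mirror descent on a Euclidean square.

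Our positive results are therefore weaker than the statement of [7]. Under (Q) or (C), cluster points are optimal on every Hadamard manifold (Theorem 4.1). Full convergence holds when $M$ is flat, and on every Hadamard manifold when $D_h$ is replaced by $\frac12d^2$ (Theorem 4.2). One argument covers both settings. It needs neither Assumption B, nor subdifferentials, nor a theory of Bregman projections.

The ingredients of that argument are known. The Fejér method for Bregman proximal iterations is that of Censor and Zenios [2] and of Chen and Teboulle [3], and its application to sublevel sets is taken from [7]. For the Riemannian distance, convergence is proved in [5] for convex objectives and in [7, 8] for quasiconvex ones. In Theorem 4.2 our only contribution is the shorter presentation.

Sections 2 and 3 collect the facts needed on geometry and on Bregman distances. Section 4 contains the convergence proof, Section 5 the counterexample, and Section 6 a remaining question.

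## 2 Tools of Riemannian Geometry

We use the following standard facts about a Hadamard manifold $M$; see [9]. Closed bounded sets are compact, and $\exp_y^{-1}x$ is smooth in $(x,y)$. The distance to a point or to a complete geodesic is a convex function. Real-valued convex functions are continuous. If $M$ is flat, it is isometric to $\mathbb R^n$. The gradient of $\frac12d^2(\cdot,y)$ at $z$ is $-\exp_z^{-1}y$, and

$$d^2(x,y)\ge d^2(x,z)+d^2(z,y)-2\langle\exp_z^{-1}y,\exp_z^{-1}x\rangle . \tag{2.1}$$

A function $f$ is *quasiconvex* if $f(\gamma(t))\le\max\{f(\gamma(0)),f(\gamma(1))\}$ for every geodesic $\gamma$ and every $t\in(0,1)$. Following [7], it is *strongly quasiconvex* if this inequality is strict whenever $\gamma$ is nonconstant. Strictly convex functions have this property.

The rest of this section is needed only for the counterexample. Let $\mathbb H$ be the hyperbolic plane. In polar coordinates about a fixed point $o$ its metric is $dr^2+\sinh^2r\,d\theta^2$. Along a circle centred at $o$, the orthonormal polar frame satisfies

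$$\frac{De_r}{d\theta}=\cosh r\;e_\theta,\qquad \frac{De_\theta}{d\theta}=-\cosh r\;e_r. \tag{2.2}$$

In this frame, the Hessian of a function $F$ has entries

$$H_{rr}=F_{rr},\qquad H_{r\theta}=\frac{F_{r\theta}-\coth r\,F_\theta}{\sinh r},\qquad H_{\theta\theta}=\frac{F_{\theta\theta}}{\sinh^2r}+\coth r\,F_r. \tag{2.3}$$

In particular, $c=\cosh r$ satisfies $\operatorname{Hess}c\,(v,v)=c\,|v|^2$.

For $w\in\mathbb H$ and $p\in T_w\mathbb H$, put $\ell_p(u)=\langle p,\exp_w^{-1}u\rangle$. This function is linear along geodesics through $w$. Hence at $w$ its gradient is $p$ and its Hessian is zero.

**Lemma 2.1** *For every unit tangent vector $v$ of $\mathbb H$:*

i. $|\operatorname{Hess}\ell_p(v,v)|\le\frac32|p|$;

ii. *if $p=\operatorname{grad}c(w)$, then* $\operatorname{Hess}(c-\ell_p)(v,v)\ge\frac18$.

**Proof.** Let $v\in T_u\mathbb H$. Both claims are clear if $p=0$ or $u=w$. Otherwise take polar coordinates $(t,\omega)$ about $w$, with $\omega=0$ in the direction of $p$. Then $\ell_p=|p|\,t\cos\omega$, and (2.3) in these coordinates gives

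$$\operatorname{Hess}\ell_p=|p|\begin{pmatrix}0&\mu\sin\omega\\ \mu\sin\omega&\nu\cos\omega\end{pmatrix},\qquad
\mu=\frac{t\cosh t-\sinh t}{\sinh^2t},\quad \nu=\frac{\sinh t\cosh t-t}{\sinh^2t}.$$

The two numerators equal $\int_0^t\tau\sinh\tau\,d\tau$ and $\int_0^t2\sinh^2\tau\,d\tau$. The denominator equals $\int_0^t2\sinh\tau\cosh\tau\,d\tau$. Comparing integrands, we get $0\le\mu\le\frac12$ and $0\le\nu\le\tanh t\le\min\{1,t\}$. This proves i.

For ii, note that $c(w)=\sqrt{1+|p|^2}\ge|p|$ and that $c''=c$ along unit speed geodesics. Therefore

$$c(u)=c(w)\cosh t+|p|\cos\omega\sinh t\ \ge\ |p|(\cosh t+\cos\omega\sinh t).$$

The last factor is at least $e^t\cos\omega$. It is also at least $|\sin\omega|$, since it is positive and its square is $\sin^2\omega+(\sinh t+\cos\omega\cosh t)^2$. Thus

$$\operatorname{Hess}\ell_p(v,v)\le\tfrac12|p|\,|\sin\omega|+t\,|p|\max\{\cos\omega,0\}\le\left(\tfrac12+te^{-t}\right)c(u)\le\tfrac78\,c(u),$$

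because $te^{-t}\le 1/e<3/8$. As $\operatorname{Hess}c\,(v,v)=c(u)\ge1$, claim ii follows. ■

## 3 Bregman Distances and Functions

**Definition 3.1** *A Bregman function with zone $M$ is a strictly convex $C^1$ function $h:M\to\mathbb R$ such that all sublevel sets of $D_h(\cdot,y)$ and of $D_h(x,\cdot)$ are bounded, for all $x,y\in M$.*

From now on, $D$ denotes either $D_h$ for such an $h$, or $\frac12d^2$. In both cases:

- $D$ is continuous on $M\times M$ and $C^1$ in its first variable;
- $D(x,y)\ge0$, with equality exactly when $x=y$;
- $D$ has bounded sublevel sets in each variable.

For $D_h$, the second property is the strict convexity of $h$ along the geodesic from $y$ to $x$.

Definition 3.1 agrees with [7, Definition 4.1] for the zone $M$. That definition has two further conditions on a sequence $y^k\to y$. The first is $D_h(y,y^k)\to0$. The second is that $z^k\to y$ whenever $\{z^k\}$ is bounded and $D_h(z^k,y^k)\to0$. Both follow from the first two properties above.

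We write $\operatorname{grad}D(z,y)$ for the gradient of $D(\cdot,y)$ at $z$.

**Lemma 3.1** *If $M$ is flat or $D=\frac12d^2$, then for all $x,y,z\in M$,*

$$D(x,y)\ge D(x,z)+D(z,y)+\langle\operatorname{grad}D(z,y),\exp_z^{-1}x\rangle. \tag{3.1}$$

**Proof.** For $\frac12d^2$ this is (2.1). In $\mathbb R^n$, expanding the definition gives the three-point identity of [3]:

$$D_h(x,y)-D_h(x,z)-D_h(z,y)=\langle\nabla h(z)-\nabla h(y),x-z\rangle.\qquad ■$$

## 4 Proximal Point Algorithm: Convergence Results

Assume that $X^*\ne\emptyset$ and that (Q) or (C) holds. Each function $f+\lambda_kD(\cdot,y)$ is continuous and has bounded sublevel sets, so it attains its minimum. Hence, from any $x^0$, there is a sequence satisfying

$$f(x^k)+\lambda_kD(x^k,x^{k-1})\le f(x)+\lambda_kD(x,x^{k-1})\qquad\text{for all }x\in M,\ k\ge1. \tag{4.1}$$

The sequence is unique if the subproblems are strongly quasiconvex. The results below hold for every choice of minimizers.

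**Theorem 4.1** *Let $M$ be any Hadamard manifold. Suppose that $X^*\neq\emptyset$ and that (Q) or (C) holds. Then every cluster point of a sequence satisfying (4.1) belongs to $X^*$.*

**Proof.** Taking $x=x^{k-1}$ in (4.1) shows that $f(x^k)$ is nonincreasing. So if $x^{k_j}\to\bar x$, then $f(\bar x)\le f(x^k)$ for all $k$. Passing to a further subsequence, we may assume $\lambda_{k_j+1}\to\lambda$. Then (4.1) with $k=k_j+1$ gives, in the limit,

$$f(\bar x)\le f(x)+\lambda D(x,\bar x)\qquad\text{for all }x\in M.$$

Under (Q) we have $\lambda=0$, and we are done. Under (C), let $\gamma:[0,1]\to M$ be the geodesic from $\bar x$ to a point $x^*\in X^*$. Then

$$t\,\bigl(f(\bar x)-f(x^*)\bigr)\le f(\bar x)-f(\gamma(t))\le\lambda D(\gamma(t),\bar x)=o(t)\qquad(t\downarrow0),$$

because the differentiable function $D(\cdot,\bar x)$ has its minimum value $0$ at $\bar x$. Hence $f(\bar x)\le f(x^*)$. ■

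**Theorem 4.2** *In addition to the hypotheses of Theorem 4.1, suppose that $M$ is flat or that $D=\frac12d^2$. Then $\{x^k\}$ converges to a point of $X^*$.*

**Proof.** Let $x^*\in X^*$. By quasiconvexity, $f\le f(x^k)$ on the geodesic from $x^k$ to $x^*$. By (4.1), the restriction of $D(\cdot,x^{k-1})$ to this geodesic is therefore smallest at $x^k$, so

$$\langle\operatorname{grad}D(x^k,x^{k-1}),\exp_{x^k}^{-1}x^*\rangle\ge0.$$

Now (3.1) yields

$$D(x^*,x^k)\le D(x^*,x^{k-1}). \tag{4.2}$$

Thus $\{x^k\}$ is bounded and has a cluster point $\bar x$, which lies in $X^*$ by Theorem 4.1. By (4.2), $D(\bar x,x^k)$ is nonincreasing. It tends to $0$ along a subsequence, hence along the whole sequence. Every cluster point $x'$ then satisfies $D(\bar x,x')=0$, so $x^k\to\bar x$. ■

**Corollary 4.1** *Let $M$ be any Hadamard manifold. If (C) holds and $X^*$ is nonempty and bounded, then every sequence satisfying (4.1) has $d(x^k,X^*)\to0$. In particular, it converges if the minimizer is unique.*

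**Proof.** Choose an open ball of radius $R$, centred at some $x^*\in X^*$, that contains $X^*$. On its compact boundary, $f\ge f(x^*)+\delta$ for some $\delta>0$. By convexity, $f(x)\ge f(x^*)+\delta\,d(x,x^*)/R$ outside the ball. Since $f(x^k)\le f(x^0)$, the sequence is bounded, and Theorem 4.1 applies. ■

## 5 A Counterexample

In this section $M=\mathbb H\times\mathbb R$ with the product metric, which is a noncompact Hadamard manifold. We write its points as $x=(u,s)$, and $(r,\theta)$ are the polar coordinates of $u$.

**Theorem 5.1** *On $M=\mathbb H\times\mathbb R$ there exist a $C^\infty$ Bregman function $h$ with zone $M$, a Lipschitz convex function $f$ with $X^*\ne\emptyset$, and a point $x^0$, such that:*

a. *$D_h(\cdot,y)$ is strictly convex for every $y\in M$;*

b. *for $\lambda_k=14^{-k}$, the PBD algorithm generates a unique sequence from $x^0$, and $d(x^k,x^0)\to\infty$.*

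By a, every $f+\lambda D_h(\cdot,y)$ with $\lambda>0$ is strictly convex, so Assumption B holds. Conditions (Q) and (C) hold too. Theorem 5.1 therefore disproves Theorems 6.2, 6.4 and 6.6 of [7].

We first construct $h$, then prescribe the iterates along a helix, and finally fit $f$ to them. The last step uses the familiar device from worst-case constructions of taking a supremum of convex functions, one for each iterate.

### 5.1 The Bregman function

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ with compact support in $(0,\infty)$ and with $\chi(12)=1$. For $\sigma\in\mathbb R$ put

$$G_\sigma(u)=\chi(r)\sin(\theta-\sigma).$$

These functions are rotations of one smooth compactly supported function on $\mathbb H$. Hence a single constant $B\ge1$ bounds the norms of all their gradients and Hessians. Also $|G_\sigma|\le1$ and $\partial_\sigma G_\sigma=G_{\sigma+\pi/2}$.

Let $K=40B^2$. For $0<\varepsilon\le\frac12$, define

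$$h(u,s)=K\cosh r+3\varepsilon\int_0^s\arctan\tau\,d\tau+G_{\sigma(s)}(u),\qquad \sigma(s)=\varepsilon\operatorname{arsinh}s. \tag{5.1}$$

The constants $B$ and $K$ do not depend on $\varepsilon$.

**Proposition 5.1** *For every $\varepsilon\in(0,\frac12]$, the function $h$ is a smooth Bregman function with zone $M$, and every $D_h(\cdot,y)$ is strictly convex.*

**Proof.** Let $y=(w,s')$, $p_1=\operatorname{grad}c(w)$ and $p_2=\operatorname{grad}G_{\sigma(s')}(w)$. Up to an affine function of $s$, the function $D_h((u,s),y)$ equals

$$K(c-\ell_{p_1})(u)-\ell_{p_2}(u)+G_{\sigma(s)}(u)+3\varepsilon\int_0^s\arctan\tau\,d\tau .$$

Put $\rho=(1+s^2)^{-1/2}$, so that $\sigma'=\varepsilon\rho$ and $|\sigma''|\le\varepsilon\rho^2$. By Lemma 2.1 and $|p_2|\le B$, the Hessian of $D_h(\cdot,y)$ on a vector $(v,a)\in T_u\mathbb H\times\mathbb R$ is at least

$$\left(\tfrac K8-\tfrac32B-B\right)|v|^2-2B\varepsilon\rho\,|v|\,|a|+(3\varepsilon-\varepsilon^2-\varepsilon)\rho^2a^2 .$$

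Since $2B\varepsilon\rho|v||a|\le B^2|v|^2+\varepsilon^2\rho^2a^2$, this is at least

$$\left(4B^2-\tfrac52B\right)|v|^2+2\varepsilon(1-\varepsilon)\rho^2a^2\ \ge\ |v|^2+\frac{\varepsilon a^2}{1+s^2}. \tag{5.2}$$

So $D_h(\cdot,y)$ is strictly convex. Its Hessian at $y$ equals that of $h$, and $y$ is arbitrary, so $h$ is strictly convex too.

The function $D_h(\cdot,y)$ and its gradient vanish at $y$. Integrating (5.2) twice along the geodesic from $y$ to $(u,s)$ gives

$$D_h((u,s),(w,s'))\ge\tfrac12d^2(u,w)+\varepsilon\int_{s'}^{s}\frac{s-\tau}{1+\tau^2}\,d\tau .$$

The integral is nonnegative and equals

$$s(\arctan s-\arctan s')+\tfrac12\ln\frac{1+s'^2}{1+s^2}.$$

It tends to $+\infty$ when one of $s,s'$ is fixed and the other tends to $\pm\infty$. Hence $D_h$ has bounded sublevel sets in each variable. ■

### 5.2 The sequence

Let $u(\theta)$ be the point of $\mathbb H$ with polar coordinates $(12,\theta)$. For $k\ge0$ set

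$$u^k=u(k\varepsilon),\qquad s_k=\sinh k,\qquad x^k=(u^k,s_k).$$

**Lemma 5.1** *If $\varepsilon$ is small enough, then for all $k\ge1$,*

$$\operatorname{grad}D_h(x^k,x^{k-1})=(-\alpha e_r+\beta e_\theta,\ a_k),$$

*where $\alpha$ and $\beta$ do not depend on $k$, and*

$$\alpha\ge\varepsilon,\qquad|\beta|\sinh12\le2,\qquad\frac{3\varepsilon}{\cosh k}\le a_k\le\frac{4\varepsilon}{\cosh(k-1)}. \tag{5.3}$$

**Proof.** At $x^k$ we have $\theta=\sigma(s)$. Differentiating (5.1) therefore gives $\operatorname{grad}h(x^k)=(P(k\varepsilon),q(k))$, where

$$P(\theta)=K\sinh12\;e_r+\frac{e_\theta}{\sinh12}\in T_{u(\theta)}\mathbb H,\qquad q(t)=3\varepsilon\arctan(\sinh t)-\frac{\varepsilon}{\cosh t}.$$

The $\mathbb R$-component of $\operatorname{grad}D_h(x^k,x^{k-1})$ is

$$a_k=q(k)-q(k-1)=\varepsilon\int_{k-1}^k\frac{3+\tanh t}{\cosh t}\,dt,$$

which satisfies the stated bounds.

By rotational symmetry, the $\mathbb H$-component has the same coordinates in the polar frame for every $k$. For $k=1$ it equals $V(\varepsilon)$, where

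$$V(\theta)=P(\theta)-\operatorname{grad}\ell_{P(0)}(u(\theta)).$$

The field $V$ is smooth, does not depend on $\varepsilon$, and satisfies $V(0)=0$. The Hessian of $\ell_{P(0)}$ vanishes at $u(0)$, so (2.2) gives

$$\frac{DV}{d\theta}(0)=\frac{DP}{d\theta}(0)=-\coth12\;e_r+K\sinh12\,\cosh12\;e_\theta .$$

Hence $\alpha=\varepsilon\coth12+O(\varepsilon^2)$ and $\beta=O(\varepsilon)$. As $\coth12>1$, the first two inequalities in (5.3) hold for all small $\varepsilon$. ■

Fix such an $\varepsilon$. We have $\sinh k\le e\cosh(k-1)$ and $4e<11$. Also $s_j-s_k\ge(j-k)\cosh k$ for $j>k$. Thus (5.3) gives

$$a_ks_k\le11\varepsilon,\qquad a_k(s_j-s_k)\ge3\varepsilon(j-k)\quad(j>k). \tag{5.4}$$

### 5.3 The objective function

Let $x^*=(o,0)$, and let $L_k$ be the complete geodesic of $\mathbb H$ through $o$ and $u^k$. For $k\ge1$ define

$$F_k(u,s)=\varepsilon+\alpha(r-12)+|\beta|\,d(u,L_k)-a_k(s-s_k).$$

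Each $F_k$ is convex and Lipschitz with constant $\alpha+|\beta|+4\varepsilon$, and $F_k(x^k)=\varepsilon$.

**Lemma 5.2** *For every $k\ge1$:*

i. *$x^k$ is the unique minimizer of $F_k+D_h(\cdot,x^{k-1})$;*

ii. *$F_k(x^*)\le0$;*

iii. *$F_k(x^j)\le14^{\,k-j}\varepsilon$ for all $j\ge0$.*

**Proof.**

i. The one-sided derivative of $d(\cdot,L_k)$ at $u^k$ in the direction $v$ is $|\langle v,e_\theta\rangle|$. By Lemma 5.1, the one-sided derivative of $F_k+D_h(\cdot,x^{k-1})$ at $x^k$ in the direction $(v,a)$ is therefore

$$|\beta|\,|\langle v,e_\theta\rangle|+\beta\langle v,e_\theta\rangle\ge0 .$$

This function is strictly convex, so $x^k$ is its only minimizer.

ii. Since $o\in L_k$, we get from (5.3) and (5.4) that

$$F_k(x^*)=\varepsilon-12\alpha+a_ks_k\le\varepsilon-12\varepsilon+11\varepsilon=0.$$

iii. The case $j=k$ is an equality. Measuring along the circle $r=12$ gives $d(u^j,L_k)\le d(u^j,u^k)\le|j-k|\,\varepsilon\sinh12$. So by (5.3),

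$$F_k(x^j)\le\varepsilon+2\varepsilon|j-k|-a_k(s_j-s_k).$$

If $j>k$, then by (5.4) the right side is at most $\varepsilon-\varepsilon(j-k)\le0$. If $j<k$, then by (5.4) and $s_j\ge0$ it is at most $(12+2(k-j))\varepsilon\le14^{\,k-j}\varepsilon$. ■

**Proof of Theorem 5.1.** Part a is Proposition 5.1. With $\lambda_k=14^{-k}$, define

$$f=\max\Bigl\{0,\ \sup_{k\ge1}\lambda_kF_k\Bigr\}.$$

The functions $\lambda_kF_k$ are convex, share a Lipschitz constant, and are nonpositive at $x^*$. Hence $f$ is finite, convex and Lipschitz, and $f(x^*)=0=\min f$.

By Lemma 5.2 iii, $\lambda_kF_k(x^j)\le\lambda_j\varepsilon=\lambda_jF_j(x^j)$ for all $j,k\ge1$. Thus $f(x^j)=\lambda_jF_j(x^j)$ for every $j\ge1$. For $k\ge1$ and $x\ne x^k$, Lemma 5.2 i now gives

$$\begin{aligned}
f(x)+\lambda_kD_h(x,x^{k-1})&\ge\lambda_k\bigl(F_k(x)+D_h(x,x^{k-1})\bigr)\\
&>\lambda_k\bigl(F_k(x^k)+D_h(x^k,x^{k-1})\bigr)\\
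&=f(x^k)+\lambda_kD_h(x^k,x^{k-1}).
\end{aligned}$$

So $\{x^k\}$ is the unique sequence generated by (1.1) from $x^0$. Finally, $d(x^k,x^0)\ge\sinh k\to\infty$. ■

**Remark 5.1** The curvature is used in Lemma 5.2 ii. On a hyperbolic circle of radius $R$, the leading term of $R\alpha$ is $\varepsilon R\coth R$, which exceeds $a_ks_k+\varepsilon$ when $R$ is large. On a Euclidean circle the corresponding term is $\varepsilon$, whatever the radius.

**Remark 5.2** The counterexample also lives on the manifold of [7, Example 8.5] with $n=2$. Write a $2\times2$ positive definite matrix as $e^sY$ with $\det Y=1$. This identifies that manifold, carrying the Hessian metric of $-\ln\det$, with $\mathbb H\times\mathbb R$ carrying twice the product metric. A constant rescaling of the metric changes neither the geodesics nor $D_h$.

## 6 Conclusion and Future Work

The convergence theorem of [7] fails on general Hadamard manifolds, even for a convex objective and a smooth Bregman distance that is strictly convex in its first variable. When $X^*\neq\emptyset$ and (Q) or (C) holds, cluster points are always optimal. The whole sequence then converges on flat manifolds, which include those of [7, Examples 8.1–8.4], and for the squared Riemannian distance.

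Our counterexample diverges by leaving every bounded set. We have not decided whether, under the same hypotheses, a bounded PBD sequence on a curved Hadamard manifold must converge.
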